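\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\nopt}{n_{\mathrm{opt}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Sparse Classification: Sharp Thresholds for Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of a binary classifier with $k$ active features out of $p$, from $n$ Gaussian samples whose labels are perturbed by Gaussian noise of variance $\sigma^2$ before the sign is taken. Bertsimas, Pauphilet and Van Parys showed that minimizing the number of misclassified samples succeeds once $n\ge C(2+\sigma^2)k\log(p-k)$. We find the exact threshold of this estimator, for every noise level and every growing sparsity $k\le p/2$. Its success probability jumps from zero to one at
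\[
n=\max\{N,\ 2\pi\,\Gamma(\theta)\,\sigma^2\sqrt k\,\log p\},
\]
where $N$ is the information-theoretic threshold without noise, $\theta=\lim\log k/\log p$, and $\Gamma$ is an explicit function that changes form at $\theta=\sqrt2-1$. A finite-sample version also improves the error exponent by a factor $2\sqrt k$. When $k$ is proportional to $p$, we determine the exact threshold of the best possible estimator as well, again at every noise level. This settles the question, left open by those authors, of whether support recovery has a sharp phase transition at linear sparsity and high signal-to-noise ratio.
\end{abstract}

\section{Introduction}
A sparse classifier is useful for interpretation only if it selects the right features. Consider data $(x_i,y_i)$, $i=1,\dots,n$, with standard Gaussian $x_i\in\mathbb R^p$ and labels $y_i=\sign(x_i^\top w^\star+\varepsilon_i)$, where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $w^\star\in\{0,1\}^p$ has $k$ nonzero entries. The most direct estimator of $w^\star$ solves
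\begin{equation}\label{eq:erm}
\min_{w\in\{0,1\}^p}\ \sum_{i=1}^n\mathbf 1\big(\sign(x_i^\top w)\ne y_i\big)\quad\text{s.t.}\quad\|w\|_0=k .
\end{equation}
This is the maximum score estimator of \citet{manski} restricted to binary vectors. \citet[Theorem 4]{bpv} proved that, for $p\ge2k$, the truth is the unique solution of \eqref{eq:erm} except with probability at most
\begin{equation}\label{eq:bpv}
\exp\Big(-\frac{n-n_0}{2\pi^2k(\sigma^2+2)}\Big),\qquad\text{where } n_0<C(2+\sigma^2)\,k\log(p-k).
\end{equation}
For $k$ proportional to $p$ and a high signal-to-noise ratio, they compared their bound with the necessary condition $n=\Omega(p\sqrt{\log p})$ of \citet{sc}. The gap between the two led them to ask whether a sharp transition exists in this regime.

The best general sufficient condition we know for this model is due to \citet{ms}. They show that keeping the $k$ features most correlated with the labels succeeds with $O((k+\sigma^2)\log p)$ samples, and that order $(k+\sigma^2)\log(p/k)$ samples are necessary. These bounds agree up to constants for $k\le p^{1-c}$, but differ by a factor $\log p$ at linear sparsity. General mutual information bounds were developed by \citet{aas} and \citet{sc}. The latter obtain exact constants for the one-bit model when $k$ is bounded and the signal-to-noise ratio is low. Guarantees on the $\ell_2$ error \citep{pv,hm,mm} yield exact recovery only at accuracy $k^{-1/2}$, which requires at least order $k^{3/2}$ samples in those bounds.

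Exact constants are also known for approximate recovery. The discontinuous transition of the perceptron with binary weights was studied by \citet{gd} and \citet{gy}. \citet{bkmmz} proved the corresponding formula for the mutual information when $n$, $k$ and $p$ are proportional and the channel is fixed. \citet{lbm} extended it to $k=p^\theta$ with $8/9<\theta<1$ and found an all-or-nothing transition of the mean squared error. These results tolerate $o(k)$ wrong features, and they describe the Bayes estimator, not \eqref{eq:erm}.

\paragraph{Contributions} We prove three results.
\begin{enumerate}
\item We replace $n_0$ in \eqref{eq:bpv} by an explicit multiple of $\sigma^2\sqrt k\log p+k\log(ep/k)$, and we multiply the error exponent by $2\sqrt k$ (Theorem \ref{thm:finite}). This holds for all $p\ge 2k$ and all $\sigma$.
\item Our main result (Theorem \ref{thm:sharp}) gives the threshold of \eqref{eq:erm} with its exact constant, together with a converse in which the failure probability tends to one. It covers every noise level and every $k\to\infty$, from arbitrarily slow growth to linear sparsity. At low noise the threshold is optimal among all estimators. At high noise it shows that the factor $\sqrt k$ cannot be removed.
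\item At linear sparsity we find the exact threshold of the optimal estimator, for every noise level (Theorem \ref{thm:opt}). The transition is always sharp. Whenever $\sigma^2=o(k)$, the threshold is of smaller order than the bound of \citet{ms}.
\end{enumerate}
Table \ref{tab} compares the orders of magnitude.

\begin{table}[ht]
\centering\small
\caption{Sample sizes for exact recovery, up to constants. In the last two rows, the theorems also give the exact constant.}\label{tab}
\begin{tabular}{lccc}
\toprule
& General $k$ and $\sigma$ & \multicolumn{2}{c}{$k=\Theta(p)$}\\
& & $\sigma=O(1)$ & $\sigma^2=\Theta(p/\log p)$\\
\midrule
Sufficient for \eqref{eq:erm} \citep{bpv} & $(1+\sigma^2)k\log p$ & $p\log p$ & $p^2$\\
Sufficient \citep{ms} & $(k+\sigma^2)\log p$ & $p\log p$ & $p\log p$\\
Necessary \citep{ms} & $(k+\sigma^2)\log\frac pk$ & $p$ & $p$\\
Necessary \citep{sc} & & & $p\sqrt{\log p}$\\
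\midrule
Threshold of \eqref{eq:erm} (Theorem \ref{thm:sharp}) & $k\log\frac pk+\sigma^2\sqrt k\log p$ & $p$ & $p^{3/2}$\\
Optimal threshold (Theorem \ref{thm:opt}) & & $p$ & $p\sqrt{\log p}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Structure} Section \ref{sec:erm} states and discusses the results on \eqref{eq:erm}, and Section \ref{sec:opt} those on the optimal estimator. The proofs are in Appendices \ref{app:erm} and \ref{app:opt}.

\paragraph{Notation} Logarithms are natural unless a base is shown. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $h$ for the binary entropy function, and $\mathsf H$ for Shannon entropy. Positive constants $c,C$ may change from line to line. They are absolute in non-asymptotic statements, and may depend on $\lim k/p$ in asymptotic arguments. The relation $a\asymp b$ means $cb\le a\le Cb$, and w.h.p.\ means with probability tending to one.

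\section{Support recovery by misclassification minimization}\label{sec:erm}
This section locates the sample size at which \eqref{eq:erm} starts to return the true support.

\subsection{Model and assumptions}
Throughout, $1\le k\le p/2$, $\sigma\ge0$, and all the $x_i$ and $\varepsilon_i$ are independent. Let $\W=\{w\in\{0,1\}^p:\|w\|_0=k\}$. For $w\in\W$, set $\hat y_i(w)=\sign(x_i^\top w)$ and
\[
\Delta(w)=\frac1n\sum_{i=1}^nZ_i(w),\qquad Z_i(w)=\mathbf 1(\hat y_i(w)\ne y_i)-\mathbf 1(\hat y_i(w^\star)\ne y_i).
\]
The probability bounded in \eqref{eq:bpv} is
\[
P_{01}=\P\big(\exists\,w\in\W\setminus\{w^\star\}:\ \Delta(w)\le0\big).
\]
By symmetry it does not depend on $w^\star$. Let $\Popt$ be the smallest error probability of any estimator that knows $k$ and $\sigma$, when $w^\star$ is uniform on $\W$. It is attained by maximum likelihood, is nonincreasing in $n$, and satisfies $\Popt\le P_{01}$.

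Our asymptotic statements use the following assumption. Any sequence with $k\to\infty$ satisfies it along subsequences.

\begin{assumption}\label{ass}
As $p\to\infty$, we have $k\to\infty$, $k/p\to\kappa\in[0,1/2]$ and $\log k/\log p\to\theta\in[0,1]$. The noise level $\sigma=\sigma_p\ge0$ is an arbitrary sequence.
\end{assumption}

Two constants enter the threshold. The first comes from the formula of \citet{bkmmz}. For $\kappa>0$, let $G\sim\mathcal N(0,1)$ and $B\sim\mathrm{Bernoulli}(\kappa)$ be independent. For $r\ge0$ and $t\in[0,1]$, define
\begin{gather*}
\psi_\kappa(r)=\E\log\big(1-\kappa+\kappa e^{rB+\sqrt rG-r/2}\big),\qquad
\Sigma_\kappa(t)=h(\kappa)+\inf_{r\ge0}\Big\{\psi_\kappa(r)-\frac{r\kappa t}2\Big\},\\
g(t)=\E\,h\Big(\Phi\Big(\sqrt{\tfrac t{1-t}}\,G\Big)\Big),\quad g(1)=0,\qquad
\alpha(\kappa)=\sup_{0\le t<1}\frac{\Sigma_\kappa(t)}{g(t)} .
\end{gather*}
Lemma \ref{lem:cell} shows that $0<\alpha(\kappa)<\infty$. We set
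\[
N=\log_2\binom pk\ \text{ if }\kappa=0,\qquad\qquad N=\alpha(\kappa)\,p\ \text{ if }\kappa>0 .
\]
For the second constant, put $\nu=1-1/\sqrt2$ and
\[
\Gamma(\theta)=\begin{cases}\big(\sqrt{\nu\theta}+\sqrt{1-\nu}\big)^2,&0\le\theta\le\sqrt2-1,\\[2pt] 1+\theta,&\sqrt2-1\le\theta\le1.\end{cases}
\]
This function increases continuously from $1/\sqrt2$ to $2$.

\subsection{Intuition and statement on the threshold}
We first give a heuristic account. Two kinds of competitors can beat the truth. Those far from $w^\star$ are numerous, and when the noise is weak it takes $N$ samples to eliminate them.

The other dangerous competitors exchange one true feature $j$ for one false feature $l$. Such a swap changes the prediction on only about $\sqrt2\,m$ samples, where $m=n/(\pi\sqrt k)$. These samples lie near the decision boundary, so for large $\sigma$ their labels are almost fair coins. The swap costs $m/\sigma$ additional errors on average, with fluctuations of order $\sqrt m$. The proof of \eqref{eq:bpv} uses Hoeffding's inequality, which allows for fluctuations of order $\sqrt n$. Using the actual variance gives our first result.

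\begin{theorem}\label{thm:finite}
Let $p\ge2k$, $\sigma\ge0$ and $n_0=3\pi^2\big[\sigma^2\sqrt k\log(ep)+2k\log(e^2p/k)\big]$. For every $n\ge n_0$,
\[
P_{01}\le\exp\Big(-\frac{n-n_0}{\pi^2\sqrt k\,(\sigma^2+2)}\Big).
\]
\end{theorem}

A union bound does not give the right constant, because the $k(p-k)$ swaps are strongly correlated. In units of $\sqrt m$, the fluctuation of the swap $(j,l)$ has four parts. One is common to all swaps and does not affect the maximum to leading order. One depends only on $j$ and one only on $l$, each with variance $\nu$. The last is specific to the pair and has variance $1-2\nu$. The maximum over all pairs is about $\sqrt{2\Gamma(\theta)\log p}$. Its form changes below $\theta=\sqrt2-1$, where there are too few true features for the part indexed by $j$ to contribute its full share. Equating $m/\sigma$ with $\sqrt{2\Gamma(\theta)m\log p}$ gives the second term in our main result.

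\begin{theorem}\label{thm:sharp}
Under Assumption \ref{ass}, let
\[
n_{01}=\max\big\{N,\ 2\pi\,\Gamma(\theta)\,\sigma^2\sqrt k\,\log p\big\},
\]
and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\epsilon)n_{01}$, then $P_{01}\to0$.
\item[(b)] If $n\le(1-\epsilon)n_{01}$, then $P_{01}\to1$. If moreover $n_{01}=N$, then $\Popt\to1$.
\end{enumerate}
\end{theorem}

The failure in (b) is not caused by our treatment of ties. The proof shows that, along subsequences, either every estimator fails or some swap makes strictly fewer errors than $w^\star$.

\subsection{Discussion}
Theorem \ref{thm:sharp} identifies the smallest admissible $n_0$ in \eqref{eq:bpv} up to a factor $1+o(1)$. For bounded $k$ we do not obtain the constant. In that case the order $(1+\sigma^2)\log p$ already matches the lower bound of \citet{ms}.

Estimator \eqref{eq:erm} pays nothing for noise up to an explicit level. For $k=p^\theta$ with $0<\theta<1$, it attains the counting bound $\log_2\binom pk$, that is, one bit per label, exactly when
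\[
\sigma^2\le(1+o(1))\,\frac{1-\theta}{2\pi\,\Gamma(\theta)\log2}\,\sqrt k .
\]
On the other hand, when $\sigma^2/\sqrt k\to\infty$, it needs more samples than the correlation rule of \citet{ms} by an unbounded factor. At a constant signal-to-noise ratio $k/\sigma^2$, that factor is of order $\sqrt k$.

This loss is a discrete counterpart of the cube-root rate of the maximum score estimator \citep{kp}. The use of the variance of the excess loss in Theorem \ref{thm:finite} is likewise familiar from learning under margin conditions \citep{mn}. The additional work in Theorem \ref{thm:sharp} is to analyze all competitors jointly.

\section{Optimal support recovery at linear sparsity}\label{sec:opt}
Since \eqref{eq:erm} can be suboptimal, Theorem \ref{thm:sharp} does not decide whether the recovery problem itself has a sharp transition when $k=\Theta(p)$. We now show that it does.

\subsection{Intuition and statement on the optimal threshold}
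A swap changes the likelihood of every sample whose margin is of order $\sigma$, including those whose predicted label stays the same. The relevant quantity is therefore the Fisher information of a label about its margin $u\sim\mathcal N(0,k)$:
\begin{equation}\label{eq:J}
J=\frac1{\sigma^2}\,\E\,\iota\Big(\frac u\sigma\Big)=\frac1{\sigma\sqrt{2\pi k}}\int_{\mathbb R}\iota(t)\,e^{-\sigma^2t^2/(2k)}\,dt,\qquad \iota(t)=\frac{\phi(t)^2}{\Phi(t)\Phi(-t)} .
\end{equation}
We set $J=\infty$ for $\sigma=0$. The function $\iota$ is positive, continuous, bounded and integrable, so
\begin{equation}\label{eq:Jorder}
1/J\asymp\sigma\sqrt{k+\sigma^2}.
\end{equation}
Heuristically, a swap lowers the log-likelihood by $nJ$ on average. The best choices of the removed feature and of the added feature each gain back $\sqrt{2nJ\log p}$. These effects balance at $nJ=8\log p$.

\begin{theorem}\label{thm:opt}
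(a) There are absolute constants $c,C>0$ with the following property. For all $p\ge2k$, $\sigma\ge0$ and $n\ge n_1:=C\sqrt{k+\sigma^2}\,\big[\sigma\log p+\sqrt k\log(ep/k)\big]$,
\[
\Popt\le\exp\Big(-\frac{c\,(n-n_1)}{\sqrt{(1+\sigma^2)(k+\sigma^2)}}\Big).
\]
(b) Let $k/p\to\kappa\in(0,1/2]$, let $\sigma=\sigma_p\ge0$ be arbitrary, and set
\[
\nopt=\max\Big\{\alpha(\kappa)\,p,\ \frac{8\log p}J\Big\}.
\]
For fixed $\epsilon\in(0,1)$, we have $\Popt\to0$ if $n\ge(1+\epsilon)\nopt$, and $\Popt\to1$ if $n\le(1-\epsilon)\nopt$.
\end{theorem}

\subsection{Discussion}
At high signal-to-noise ratio, meaning $\sigma^2=o(k)$, formula \eqref{eq:J} gives
\[
\nopt=(1+o(1))\max\Big\{\alpha(\kappa)p,\ \frac{8\sqrt{2\pi}}{\int\iota}\,\sigma\sqrt k\log p\Big\}.
\]
This explains the gap between $p\sqrt{\log p}$ and $p\log p$ discussed by \citet{bpv}: its two ends refer to different noise levels. The sufficient condition $p\log p$ is \eqref{eq:bpv} for bounded $\sigma$, where the true threshold is $\alpha(\kappa)p$. The necessary condition of \citet[Corollary 4]{sc} corresponds to $\sigma^2=\Theta(p/\log p)$ in our normalization, and Theorem \ref{thm:opt} shows that its order is attained. At each noise level, the transition takes place in a window of width $o(\nopt)$.

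The two thresholds also measure the cost of the misclassification loss at linear sparsity. Estimator \eqref{eq:erm} stays at $\alpha(\kappa)p$ up to $\sigma^2$ of order $\sqrt p/\log p$, while maximum likelihood stays there up to order $p/\log^2p$. When $\sigma^2/k\to\infty$, we have $J\sim2/(\pi\sigma^2)$, and hence $n_{01}/\nopt\sim\sqrt k$.

The constant $8$ has the same origin as the exact recovery boundary $\sqrt{2\log k}+\sqrt{2\log(p-k)}$ of the Gaussian sequence model; see \citet{bnst}. The constant $\alpha(\kappa)$ is the point at which the noiseless conditional entropy computed by \citet{bkmmz} becomes $o(p)$. We use their formula as a black box, and show that this point governs exact recovery in the presence of noise.

\section{Conclusion}
Minimizing the number of misclassified samples recovers a sparse binary classifier at the sharp threshold $\max\{N,2\pi\Gamma(\theta)\sigma^2\sqrt k\log p\}$. This is optimal at low noise and loses a factor of order $\sqrt k$ at high noise. At linear sparsity, the optimal estimator has the sharp threshold $\max\{\alpha(\kappa)p,8\log p/J\}$. Like \eqref{eq:bpv}, these results assume independent Gaussian features and a known $k$, and they make no claim about running time.

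\appendix
\section{Proofs for misclassification minimization}\label{app:erm}

\subsection{Preliminary results}
Besides elementary tail bounds, we use three standard facts \citep{blm,ver}.
\begin{itemize}
\item \emph{Efron--Stein.} If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\Var F\le\sum_i\E(F-F_i)^2$.
\item \emph{Sudakov--Fernique.} If centered Gaussian vectors satisfy $\E(G_a-G_b)^2\le\E(G'_a-G'_b)^2$ for all $a,b$, then $\E\max_aG_a\le\E\max_aG'_a$.
\item The maximum of a Gaussian vector has variance at most the largest variance of a coordinate.
\end{itemize}

Let $d(w,w')=k-w^\top w'$. This is half the Hamming distance, so it is a metric on $\W$. We call $\W_d=\{w\in\W:d(w,w^\star)=d\}$ the level $d$.

Two centered jointly Gaussian variables with correlation $\rho$ have different signs with probability $\arccos(\rho)/\pi$. This is Sheppard's formula; see also \citet[Lemma 1]{bpv}. It has three consequences. First, two classifiers at distance $d$ disagree on a sample with probability
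\begin{equation}\label{eq:v}
v_d=\frac1\pi\arccos\Big(1-\frac dk\Big)=\frac2\pi\arcsin\sqrt{\frac d{2k}},\qquad\frac1\pi\sqrt{\frac{2d}k}\le v_d\le\frac12\sqrt{\frac dk}.
\end{equation}
The bounds follow from the convexity of $\arcsin$ on $[0,1]$, and the lower one is asymptotically exact as $d/k\to0$. Second, the flip probability
\[
q=\P(y_i\ne\hat y_i(w^\star))=\frac1\pi\arccos\sqrt{\frac k{k+\sigma^2}}
\]
tends to zero if $\sigma^2=o(k)$. Third, for $w\in\W_d$, differentiating the arccosine gives
\begin{equation}\label{eq:mu}
\mu_d:=\E Z_i(w)=\frac1\pi\int_0^d\frac{dt}{\sqrt{k\sigma^2+2kt-t^2}}\ge\frac d{\pi\sqrt{k(\sigma^2+2d)}} .
\end{equation}

We have $|\W_d|=\binom kd\binom{p-k}d\le(ek/d)^d(ep/d)^d\le(ep/d)^{2d}$. All our union bounds over levels take the following form.

\begin{lemma}\label{lem:union}
Fix $\gamma>0$. Suppose that, for every $d$ in a subset of $\{1,\dots,k\}$, each $w\in\W_d$ has an associated event of probability at most $(ep/d)^{-(2+\gamma)d}$. Then the probabilities of all these events sum to $o(1)$ as $p\to\infty$. If $\gamma=1$, the sum is at most $1$ for every $p$.
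\end{lemma}
\begin{proof}
The sum is at most $\sum_{d\le k}(ep/d)^{-\gamma d}$. Each term is at most $(2e)^{-\gamma d}$ and tends to zero, so dominated convergence applies.
\end{proof}

Finally, let $\omega(t)=\sqrt t\log(e/t)$, which is bounded on $(0,1]$ and tends to zero as $t\to0$. Since $\log(ep/d)\le\log(ek/d)\log(ep/k)$,
\begin{equation}\label{eq:omega}
\sqrt d\,\log(ep/d)\le\omega(d/k)\,\sqrt k\,\log(ep/k).
\end{equation}

\subsection{One support against the truth, and proof of Theorem \ref{thm:finite}}
\begin{lemma}\label{lem:pair}
Let $w\in\W_d$ with $d\ge1$, and let $e_d=d^{3/2}/\big(\pi^2\sqrt k(\sigma^2+2d)\big)$. Then
\[
\P(\Delta(w)\le0)\le\min\big\{e^{-ne_d},\ (2^{-d/k}+2\sqrt q)^n\big\}.
\]
\end{lemma}
\begin{proof}
Let $a=\P(Z_i(w)=1)$ and $b=\P(Z_i(w)=-1)$. Then $a+b=v_d$, $a-b=\mu_d>0$ and $b\le q$. Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\P(\Delta(w)\le0)^{1/n}\le\inf_{s\ge0}\E e^{-sZ_i(w)}=1-(\sqrt a-\sqrt b)^2=1-v_d+2\sqrt{ab}.
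\end{equation}
By \eqref{eq:v} and \eqref{eq:mu}, $(\sqrt a-\sqrt b)^2\ge\mu_d^2/(2v_d)\ge e_d$. This is the first bound.

For the second it suffices to show $1-v_d\le2^{-d/k}$. With $x=1-d/k$, this reads $1+\frac2\pi\arcsin x\le2^x$. The Taylor coefficients of $\arcsin$ are nonnegative, so $\frac2\pi\arcsin x\le\frac2\pi x+(1-\frac2\pi)x^3$ on $[0,1]$. It remains to check that
\[
\frac{2^x-1}x\ge1-\Big(1-\frac2\pi\Big)(1-x^2).
\]
For $x\le1/4$, the left side is at least $\log2>0.69$ and the right side is below $0.66$. For $x\ge1/4$, the right side is at most $1-0.45(1-x)$. The left side is convex, so it lies above its tangent at $1$, which is $1-(2\log2-1)(1-x)\ge1-0.39(1-x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We have $e^{-ne_d}\le(ep/d)^{-3d}$ as soon as
\begin{equation}\label{eq:Td}
n\ge T_d:=3\pi^2\sqrt k\,\Big(\frac{\sigma^2}{\sqrt d}+2\sqrt d\Big)\log\frac{ep}d .
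\end{equation}
The map $d\mapsto\sqrt d\log(e^2p/d)$ increases on $[1,p]$, so $T_d\le n_0$ for all $d\le k$. Since $e_d$ increases with $d$, Lemmas \ref{lem:union} and \ref{lem:pair} give
\[
P_{01}\le e^{-(n-n_0)e_1}\sum_{d=1}^k|\W_d|\,e^{-n_0e_d}\le e^{-(n-n_0)e_1}.\qedhere
\]
\end{proof}

\subsection{Supports close to the truth}
We compare the error counts on a level with a Gaussian field. The method is Lindeberg's replacement applied to a soft maximum, as in \citet{chat}. We need an error bound that scales with the variance of the summands, so we include the proof.

\begin{lemma}\label{lem:univ}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $\mathbb R^D$ whose coordinates are bounded by $2$ in absolute value and have variance at most $v\le1$. Let $S=\sum_i\xi_i$, and let $G$ be a centered Gaussian vector with the same covariance as $S$. If $1\le\log D\le nv$, then
\[
\E\Big|\max_aS_a-\E\max_aG_a\Big|\le C\big[(nv)^{1/3}(\log D)^{2/3}+(nv)^{1/2}\big].
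\]
\end{lemma}
\begin{proof}
Let $\beta=(\log D/(nv))^{1/3}\le1$ and $F(z)=\beta^{-1}\log\sum_ae^{\beta z_a}$. Then $0\le F(z)-\max_az_a\le\beta^{-1}\log D$.

Fix $z$, and write $\langle\cdot\rangle$ for the average over coordinates with weights proportional to $e^{\beta z_a}$. Then $F(z+\xi)-F(z)=\chi(\beta)/\beta$, where $\chi(t)=\log\langle e^{t\xi}\rangle$. The expectations of $\chi'(0)=\langle\xi\rangle$ and $\chi''(0)=\langle\xi^2\rangle-\langle\xi\rangle^2$ depend only on the mean and covariance of $\xi$. The third derivative is a third central moment under tilted weights. By Jensen's inequality,
\[
|\chi'''(t)|\le8\,\frac{\langle|\xi|^3e^{t\xi}\rangle}{\langle e^{t\xi}\rangle}\le8\,\langle|\xi|^3e^{t\xi}\rangle\langle e^{-t\xi}\rangle .
\]
For $0\le t\le1$ we obtain
\[
\E|\chi'''(t)|\le8\max_{a,b}\E\big[|\xi_a|^3e^{|\xi_a|+|\xi_b|}\big]\le Cv,
\]
where $a,b$ index coordinates. The last step holds when $\xi$ is one of the bounded summands. By Cauchy--Schwarz, it also holds when $\xi$ is Gaussian with the same covariance. Replacing the summands by Gaussian vectors one at a time therefore gives $|\E F(S)-\E F(G)|\le Cnv\beta^2$.

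For a bounded summand, $|\chi'(t)|\le e^4\langle|\xi|\rangle$ on $[0,1]$. Hence $\E(F(S)-F(S-\xi_i))^2\le e^8v$, and Efron--Stein gives $\Var F(S)\le e^8nv$. The lemma follows, since $\beta^{-1}\log D=nv\beta^2=(nv)^{1/3}(\log D)^{2/3}$.
\end{proof}

The field that arises on the first level is an instance of the nonhierarchical random energy model of \citet{bk}. We compute its maximum directly, which also covers $\theta=0$.

\begin{lemma}\label{lem:grem}
For $j\le k$ and $l\le p-k$, let $A_j,B_l\sim\mathcal N(0,\nu)$ and $C_{jl}\sim\mathcal N(0,1-2\nu)$ be independent. Under Assumption \ref{ass},
\[
\E\max_{j,l}(A_j+B_l+C_{jl})=(1+o(1))\sqrt{2\Gamma(\theta)\log p}.
\]
\end{lemma}
\begin{proof}
The maximum has variance at most $1$, so it suffices to prove the estimate in probability. Write $L=\log p$ and $\theta_c=\nu/(1-\nu)=\sqrt2-1$.

\emph{Upper bound.} For $\theta\ge\theta_c$, take a union bound over $p^{1+\theta+o(1)}$ standard normal variables. For $\theta<\theta_c$, fix $\theta'\in(\theta,\theta_c)$, and set $a=\sqrt{2\nu\theta'L}$ and $r=\sqrt{2(1-\nu)L}$. Then $\max_jA_j\le a$ w.h.p. Let $R=B_l+C_{jl}\sim\mathcal N(0,1-\nu)$. Since $a/\nu\le r/(1-\nu)$, the event $\{A_j\le a,\ A_j+R\ge a+r\}$ implies
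\[
\frac a\nu(A_j-a)+\frac r{1-\nu}(R-r)\ge0 .
\]
By the exponential Markov inequality, its probability is at most $\exp\big(-\frac{a^2}{2\nu}-\frac{r^2}{2(1-\nu)}\big)=p^{-1-\theta'}$. Summing over pairs shows that the maximum is at most $a+r$ w.h.p. Now let $\theta'\downarrow\theta$.

\emph{Lower bound.} Take $\beta_1\in[0,\theta)\cup\{0\}$ and $\beta_2\in[0,1)$. The number of indices $j$ with $A_j\ge\sqrt{2\nu\beta_1L}$ is binomial, with a mean $p^{\theta-\beta_1+o(1)}$ that tends to infinity. The number of indices $l$ with $B_l\ge\sqrt{2\nu\beta_2L}$ is binomial with mean $p^{1-\beta_2+o(1)}$. Both concentrate around their means. Maximizing the independent variables $C_{jl}$ over these indices shows that the maximum is at least
\[
\sqrt{2L}\,\Big[\sqrt{\nu\beta_1}+\sqrt{\nu\beta_2}+\sqrt{(1-2\nu)(1+\theta-\beta_1-\beta_2)}-o_\P(1)\Big].
\]
If $\theta\ge\theta_c$, let both $\beta_1$ and $\beta_2$ tend to $\nu(1+\theta)$, which is at most $\theta$. Otherwise let $(\beta_1,\beta_2)$ tend to $(\theta,\theta_c)$. In both cases the sum of the three square roots tends to $\sqrt{\Gamma(\theta)}$.
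\end{proof}

\begin{proposition}\label{prop:near}
Under Assumption \ref{ass}, suppose that $\sigma\to\infty$ and $n/(\sqrt k\log p)\to\infty$. Let $\bar n=2\pi\Gamma(\theta)\sigma^2\sqrt k\log p$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\epsilon)\bar n$, then for each fixed $d\ge1$, $\min_{\W_d}\Delta>0$ w.h.p.
\item[(b)] If $n\le(1-\epsilon)\bar n$, then $\min_{\W_1}\Delta<0$ w.h.p.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $m=n/(\pi\sqrt k)$ and $U=\sqrt{2\Gamma(\theta)m\log p}$. Fix $d$ and write
\[
n\min_{\W_d}\Delta=n\mu_d-M_d,\qquad M_d=\max_{w\in\W_d}\sum_i\big(\mu_d-Z_i(w)\big).
\]
Since $\sigma\to\infty$, \eqref{eq:mu} gives
\begin{equation}\label{eq:drift}
n\mu_d=(1+o(1))\,\frac{dm}\sigma=(1+o(1))\,dU\sqrt{n/\bar n}.
\end{equation}
Apply Lemma \ref{lem:univ} with $v=v_d$ and $D=|\W_d|$. Here $nv_d$ is of order $m$, and $\log D$ is of order $\log p=o(m)$. Thus $M_d=\E\max_wG_w+o_\P(U)$, where $G$ is the matching Gaussian field.

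All the $Z_i(w)$ with $w\in\W_d$ have the same mean, and $|Z_i(w)-Z_i(w')|=\mathbf 1(\hat y_i(w)\ne\hat y_i(w'))$. Therefore, uniformly on $\W_d$,
\[
\E(G_w-G_{w'})^2=n\,v_{d(w,w')}=(1+o(1))\,m\sqrt{2d(w,w')} .
\]

For $d=1$, index the swaps by pairs $(j,l)$. Two distinct swaps are at distance $1$ if they share an index and at distance $2$ otherwise. The corresponding squared increments of the field in Lemma \ref{lem:grem} are $2-2\nu=\sqrt2$ and $2$. Applying Sudakov--Fernique in both directions gives
\[
M_1=(1+o_\P(1))\,U.
\]

For $d\ge2$, we have $d(w,w')\le2d$. Comparison with at most $(kp)^d$ independent variables of variance $(1+o(1))m\sqrt d$ gives
\[
M_d\le(1+o_\P(1))\sqrt{2d^{3/2}(1+\theta)m\log p}\le(1+o_\P(1))\,dU .
\]
The last step uses $\Gamma(\theta)\ge(1+\theta)/\sqrt2$. This is clear for $\theta\ge\sqrt2-1$. For smaller $\theta$, the difference of the two sides equals $2\sqrt{\nu(1-\nu)\theta}-(1-2\nu)\theta\ge0.9\sqrt\theta-0.5\,\theta\ge0$.

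Comparing these estimates with \eqref{eq:drift} proves both claims.
\end{proof}

\subsection{Supports far from the truth}
Let $X$ be the matrix with rows $x_i^\top$. The prediction vectors $\hat y(w)\in\{-1,1\}^n$ partition $\W$ into cells. Let $Q_n(w)=|\{w'\in\W:\hat y(w')=\hat y(w)\}|$ be the size of the cell of $w$. If $w^\star$ is uniform on $\W$, then given $(X,\hat y(w^\star))$ it is uniform on its cell.

The next statement is Theorem 1 of \citet{bkmmz}, specialized to a Bernoulli prior and to the sign activation without additive noise. Their overlap parameter is our $\kappa t$.

\begin{lemma}[\citealp{bkmmz}]\label{lem:rs}
Let $w$ be independent of $X$, with i.i.d.\ $\mathrm{Bernoulli}(\kappa)$ entries and $\kappa\in(0,1)$. If $n/p\to\alpha\in(0,\infty)$, then
\[
-\frac1p\,\mathsf H(\hat y(w)\mid X)\longrightarrow\sup_{t\in[0,1]}\ \inf_{r\ge0}\Big\{\psi_\kappa(r)-\frac{r\kappa t}2-\alpha g(t)\Big\}.
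\]
\end{lemma}

\begin{lemma}\label{lem:cell}
Let $k/p\to\kappa\in(0,1/2]$ and $n/p\to\alpha\in(0,\infty)$. Then $p^{-1}\log Q_n(w^\star)$ converges in probability to a constant $s(\alpha)$, which is positive for $\alpha<\alpha(\kappa)$ and zero for $\alpha\ge\alpha(\kappa)$. Moreover, $h(\kappa)/\log2\le\alpha(\kappa)<\infty$.
\end{lemma}
\begin{proof}
The law of $Q_n(w^\star)$ does not depend on $w^\star$.

\emph{Mean.} Let $H_j=\mathsf H(\hat y(w)\mid X)$ for $w$ uniform among binary vectors with $j$ ones. Then $\E\log Q_n(w^\star)=\log\binom pk-H_k$. For $1\le j\le j'$, couple two uniform supports of these sizes so that they are nested. Each of their predictions differs with probability $\pi^{-1}\arccos\sqrt{j/j'}$, so
\[
|H_j-H_{j'}|\le n\,h\big(\pi^{-1}\arccos\sqrt{j/j'}\big).
\]
Under the Bernoulli prior, the number $K$ of ones satisfies $K/k\to1$ in probability. Since $0\le H_j\le n\log2$, it follows that $\E H_K=H_k+o(p)$. Conditioning on $K$ changes an entropy by at most $\log(p+1)$. Lemma \ref{lem:rs} therefore gives
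\[
p^{-1}\,\E\log Q_n(w^\star)\to s(\alpha):=\sup_{t\in[0,1]}\{\Sigma_\kappa(t)-\alpha g(t)\}.
\]
The quantity $r\kappa/2-\psi_\kappa(r)$ is the mutual information between $B$ and $\sqrt rB+G$, and it increases to $h(\kappa)$. Hence $\Sigma_\kappa(1)=0=g(1)$. As $g>0$ on $[0,1)$, the claims on the sign of $s(\alpha)$ follow from the definition of $\alpha(\kappa)$.

\emph{Variance.} Let $Q^{(i)}$ be the cell size when row $i$ is omitted. To bound $\E\log^2(Q^{(i)}/Q_n)$ we may take $w^\star$ uniform. Given $X$ and the other $n-1$ predictions, $w^\star$ is uniform on a set that row $i$ splits in some proportions $x$ and $1-x$. The conditional expectation is then $x\log^2x+(1-x)\log^2(1-x)\le2$. Efron--Stein, applied with $w^\star$ fixed, gives $\Var\log Q_n(w^\star)\le2n=o(p^2)$.

\emph{Bounds on $\alpha(\kappa)$.} The function $\psi_\kappa$ is a relative entropy and vanishes at $0$. Thus $\Sigma_\kappa(0)/g(0)=h(\kappa)/\log2$. Theorem \ref{thm:finite} with $\sigma=0$ shows that $Q_n(w^\star)=1$ w.h.p.\ when $\alpha$ is a large constant, so $\alpha(\kappa)<\infty$.
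\end{proof}

\begin{proposition}\label{prop:far}
Under Assumption \ref{ass}, suppose that $\sigma^2=o(k)$, and fix $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\epsilon)N$, then w.h.p.\ $\Delta(w)>0$ for all $w$ with $d(w,w^\star)>\delta k$.
\item[(b)] If $n\le(1-\epsilon)N$, then $\Popt\to1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $w^\star$ uniform on $\W$, and call $w$ \emph{far} if $d(w,w^\star)>\delta k$. Since $q\to0$, the number $\Xi$ of samples with $y_i\ne\hat y_i(w^\star)$ is $o_\P(n)$. For the same reason, Lemma \ref{lem:pair} gives, uniformly over $d>\delta k$ and $w\in\W_d$,
\begin{equation}\label{eq:farpair}
\P(\Delta(w)\le0)\le2^{-(1-o(1))nd/k}.
\end{equation}

\emph{Part (a) for $\kappa=0$.} For $d>\delta k$,
\[
\log|\W_d|\le d\log(p/k)+2d\log(e/\delta)=(1+o(1))\,d\log(p/k).
\]
Also $n\ge(1+\epsilon)k\log_2(p/k)$. By \eqref{eq:farpair}, the failure probability is eventually at most $\sum_{d\ge1}(p/k)^{-\epsilon d/2}$, which tends to zero.

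\emph{Part (a) for $\kappa>0$.} If $n\ge2p/\delta$, then \eqref{eq:farpair} and $|\W|\le2^p$ suffice. We may therefore assume $n\le2p/\delta$, so that $\Xi=o_\P(p)$. Split the samples into a first batch of size $n'=\lceil(1+\epsilon/2)N\rceil$ and a second batch of size $n''\ge\epsilon N/3$. Put $\bar v=\arccos(1-\delta)/\pi$ and $\gamma=\epsilon\,\alpha(\kappa)\bar v^2/7$. Choose a constant $\eta\in(0,1/2)$ such that $n'h(\eta)\le\gamma p/3$.

Let $\mathcal L(w)$ be the set of classifiers that disagree with $w$ on at most $\eta n'$ samples of the first batch. Call $w$ \emph{light} if $Q_{n'}(w)\le e^{\gamma p/3}$. By Lemma \ref{lem:cell}, $w^\star$ is light w.h.p.

A Hamming ball of radius $\eta n'$ contains at most $e^{n'h(\eta)}$ sign patterns. Hence every set $\mathcal L(w')$ contains at most $e^{2\gamma p/3}$ light classifiers. The relation $w'\in\mathcal L(w)$ is symmetric, so double counting gives, for every $X$,
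\[
\frac1{|\W|}\sum_{w\text{ light}}|\mathcal L(w)|\le e^{2\gamma p/3}.
\]
By Markov's inequality, $|\mathcal L(w^\star)|\le e^{\gamma p}$ w.h.p.

The rows of the second batch are independent of $(w^\star,\mathcal L(w^\star))$. By Hoeffding's inequality, a given far $w$ disagrees with $w^\star$ on fewer than $\bar vn''/2$ of them with probability at most $e^{-n''\bar v^2/2}\le e^{-7\gamma p/6}$. So w.h.p.\ this happens to no far member of $\mathcal L(w^\star)$.

Consequently, w.h.p.\ every far $w$, whether or not it belongs to $\mathcal L(w^\star)$, disagrees with $w^\star$ on at least $\min\{\eta n',\bar vn''/2\}$ samples. This is at least $c'p$ for a constant $c'>0$. Then $n\Delta(w)\ge c'p-2\Xi>0$ w.h.p., simultaneously for all far $w$.

\emph{Part (b).} It suffices to consider deterministic estimators. Given $X$, such an estimator has at most $2^n$ possible outputs. Hence, for every $\sigma$,
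\begin{equation}\label{eq:count}
1-\Popt\le2^n\Big/\binom pk .
\end{equation}
This settles $\kappa=0$.

For $\kappa>0$, by monotonicity we may take $n=\lfloor(1-\epsilon)N\rfloor$. Let $s=s((1-\epsilon)\alpha(\kappa))>0$, and choose a constant $\eta\in(0,1/2)$ with $nh(\eta)\le sp/2$. Apply the estimator to all label vectors within Hamming distance $\eta n$ of $\hat y(w^\star)$. The outputs form a set of size at most $e^{sp/2}$ that is determined by $(X,\hat y(w^\star))$. This set contains the actual output if $\Xi\le\eta n$. Since $w^\star$ is conditionally uniform on its cell,
\[
1-\Popt\le\P(\Xi>\eta n)+\E\min\{1,\ e^{sp/2}/Q_n(w^\star)\},
\]
which tends to zero by Lemma \ref{lem:cell}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $\Lambda_1=\sigma^2\sqrt k\log p$ and $\Lambda_2=k\log(ep/k)$. Then $N\asymp\Lambda_2$ and $n_{01}\asymp\Lambda_1+\Lambda_2$. For $k\ge3$ we have $\log(ep/k)\le\log p\le\log(ek)\log(ep/k)$. It follows that
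\begin{equation}\label{eq:regimes}
\frac{\Lambda_2}{\sqrt k\log p}\to\infty,\qquad
\Lambda_2=O(\Lambda_1)\ \Rightarrow\ \sigma\to\infty,\qquad
\Lambda_1=O(\Lambda_2)\ \Rightarrow\ \sigma^2=O(\sqrt k).
\end{equation}
It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume $\Lambda_1/\Lambda_2\to\lambda\in[0,\infty]$.

\emph{Part (a).} We have $n\ge c(\Lambda_1+\Lambda_2)$. By \eqref{eq:omega} and \eqref{eq:Td},
\[
T_d\le C\big(\Lambda_1/\sqrt d+\omega(d/k)\Lambda_2\big).
\]
By Lemmas \ref{lem:union} and \ref{lem:pair}, the levels with $T_d\le n$ contribute $o(1)$ to $P_{01}$ in total. For a large constant $d_0$ and a small constant $\delta$, these include all levels $d_0<d\le\delta k$.

Consider the levels $d\le d_0$. If $\lambda=0$, they satisfy $T_d=o(n)$. If $\lambda>0$, then by \eqref{eq:regimes} Proposition \ref{prop:near}(a) applies to each of them.

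Consider the levels $d>\delta k$. If $\lambda=\infty$, they satisfy $T_d=o(n)$ uniformly. If $\lambda<\infty$, then $\sigma^2=o(k)$ by \eqref{eq:regimes}, and Proposition \ref{prop:far}(a) applies.

\emph{Part (b).} Along a subsequence, the same term attains the maximum in $n_{01}$. If that term is $N$, then $\sigma^2=o(k)$ by \eqref{eq:regimes}, and Proposition \ref{prop:far}(b) gives $P_{01}\ge\Popt\to1$.

Otherwise $\sigma\to\infty$. Along indices with $n\le\frac12\log_2\binom pk$, we conclude by \eqref{eq:count}. Along the remaining indices, $n\ge c\Lambda_2$, so $n/(\sqrt k\log p)\to\infty$ and Proposition \ref{prop:near}(b) applies. \qed

\section{Proofs for the optimal estimator}\label{app:opt}
Let $L(w)=\prod_i\Phi(y_ix_i^\top w/\sigma)$ be the likelihood. For $\sigma=0$, let $L(w)$ be the indicator that $w$ fits all labels.

\subsection{Likelihood of one support against the truth}
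\begin{lemma}\label{lem:bhat}
For $w\in\W_d$ with $d\ge1$, we have $\P(L(w)\ge L(w^\star))\le e^{-nb_d}$, where
\[
b_d\ge\frac{c\,d}{\sqrt{(\sigma^2+d)(\sigma^2+k)}}\qquad\text{and, if }\sigma>0,\qquad b_d\ge\frac{dJ}4\Big(1-\frac{Cd}{\sigma^2}\Big).
\]
\end{lemma}
\begin{proof}
For $\sigma=0$ the probability is $(1-v_d)^n$, and \eqref{eq:v} applies. Let $\sigma>0$, and define the unit vector $f(u)=\big(\sqrt{\Phi(u/\sigma)},\sqrt{\Phi(-u/\sigma)}\big)$. With $u=x_1^\top w^\star$ and $u'=x_1^\top w$, Markov's inequality gives the Bhattacharyya bound
\[
\P(L(w)\ge L(w^\star))\le\E\sqrt{L(w)/L(w^\star)}=(1-b_d)^n,\qquad b_d=\tfrac12\E\|f(u)-f(u')\|^2 .
\]

\emph{First bound.} Write $u=M+D$ and $u'=M-D$, where $M\sim\mathcal N(0,k-d/2)$ and $D\sim\mathcal N(0,d/2)$ are independent. The event $\{|M|\le\sigma+\sqrt d,\ D\ge2\sqrt d\}$ has probability at least $c\sqrt{(\sigma^2+d)/(\sigma^2+k)}$. On this event, $[u',u]\cap[-2\sigma,2\sigma]$ has length at least $2\min\{\sigma,\sqrt d\}$. The function $\sqrt\Phi$ is increasing, with derivative bounded away from zero on $[-2,2]$. Hence $\|f(u)-f(u')\|^2\ge cd/(\sigma^2+d)$ on the event, and the bound follows.

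\emph{Second bound.} Let $f_j\in\mathbb R^2$ be the coefficients of $f$ in the orthonormal Hermite basis of $\mathcal N(0,k)$. The correlation of $u$ and $u'$ is $1-d/k$, so
\[
b_d=\sum_j\Big[1-\Big(1-\frac dk\Big)^j\Big]\|f_j\|^2\ge\sum_j\Big[\frac{jd}k-\frac{j(j-1)d^2}{2k^2}\Big]\|f_j\|^2=d\,\E\|f'(u)\|^2-\frac{d^2}2\,\E\|f''(u)\|^2 .
\]
Direct differentiation gives $\E\|f'(u)\|^2=J/4$. The bound $\phi(t)/\Phi(t)\le C(1+|t|)$ gives $|(\sqrt\Phi)''(t)|^2\le C\phi(t)(1+|t|)^3$, which is bounded and integrable. Therefore $\E\|f''(u)\|^2\le C\sigma^{-4}\min\{1,\sigma/\sqrt k\}\le CJ/\sigma^2$, by \eqref{eq:Jorder}.
\end{proof}

\subsection{The most likely swap}
\begin{proposition}\label{prop:swap}
Let $k/p\to\kappa\in(0,1/2]$, $\sigma\ge c\sqrt p/\log p$ and $n=\lfloor8(1-\epsilon)\log p/J\rfloor$, with $\epsilon\in(0,1)$ fixed. Then w.h.p.\ some $w\in\W_1$ has $L(w)>L(w^\star)$.
\end{proposition}
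\begin{proof}
By \eqref{eq:Jorder}, $J\to0$ and $\sigma^2J\ge c/\log p$. Consequently,
\begin{equation}\label{eq:small}
nJ\sim8(1-\epsilon)\log p,\qquad\sigma^{-3}=o(J),\qquad\frac n{k\sigma^2}=O\Big(\frac{\log^2p}k\Big).
\end{equation}

Let $u_i=x_i^\top w^\star$, $\ell_i(u)=\log\Phi(y_iu/\sigma)$ and $\zeta_i=\ell_i'(u_i)$. We have
\[
-\sigma^{-2}\le\ell_i''\le0,\qquad|\ell_i'''|\le C\sigma^{-3}.
\]
To see this, write $\Phi(t)=\phi(t)\int_0^\infty e^{ts-s^2/2}ds$. Then $1+(\log\Phi)''(t)$ and $(\log\Phi)'''(t)$ are the variance and the third central moment of $\mathcal N(t,1)$ conditioned to be positive. This law is log-concave with variance at most $1$, so its third central moment is bounded.

Summing over the two values of the label gives
\[
\E[\zeta_i\mid u_i]=0,\qquad\E[\zeta_i^2\mid u_i]=-\E[\ell_i''(u_i)\mid u_i]\le\sigma^{-2},\qquad\E\zeta_i^2=J,\qquad\E\zeta_i^4\le C\sigma^{-4}.
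\]
By Chebyshev's inequality and \eqref{eq:small}, $\|\zeta\|^2=(1+o_\P(1))nJ$.

Let $w$ be obtained by removing a true feature $j$ and adding a false feature $l$, and put $D_i=x_{il}-x_{ij}\sim\mathcal N(0,2)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\log\frac{L(w)}{L(w^\star)}=\sum_i\zeta_ix_{il}-\sum_i\zeta_ix_{ij}-R_{jl},\qquad R_{jl}=\sum_ir_i,\qquad0\le r_i\le\frac{D_i^2}{2\sigma^2},
\end{equation}
where the $r_i$ are i.i.d.\ for each pair $(j,l)$.

\emph{The remainder.} We have $\E[D_i^2\mid u_i,y_i]=2-1/k+u_i^2/k^2$. Therefore
\[
\E r_i\le\tfrac12\E[-\ell_i''(u_i)D_i^2]+C\sigma^{-3}\le J+\frac1{2k\sigma^2}+C\sigma^{-3}=(1+o(1))J .
\]
For fixed $\lambda>0$ and large $p$, the bound on $r_i$ in \eqref{eq:taylor} gives $\E[r_i^2e^{\lambda r_i}]\le C\sigma^{-4}=o(J)$. Thus $\E e^{\lambda r_i}\le1+(1+o(1))\lambda J$. For fixed $\eta>0$ it follows that
\[
\P\big(R_{jl}>(1+\eta)nJ\big)\le e^{-\lambda(\eta-o(1))nJ}\le p^{-3},
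\]
once $\lambda$ is a large enough constant. So w.h.p.\ $R_{jl}\le(1+\eta)nJ$ for all pairs.

\emph{The linear terms.} Condition on all $(u_i,y_i)$. The $p-k$ sums $\sum_i\zeta_ix_{il}$ are then i.i.d.\ $\mathcal N(0,\|\zeta\|^2)$. The $k$ sums $\sum_i\zeta_ix_{ij}$ are jointly distributed as
\[
\|\zeta\|(G_j-\bar G)+\frac1k\sum_i\zeta_iu_i,
\]
where the $G_j$ are i.i.d.\ standard normal with average $\bar G$. The last term has unconditional second moment at most $n/(k\sigma^2)=o(1)$. Both $\log k$ and $\log(p-k)$ are asymptotic to $\log p$. Hence the maximum over $(j,l)$ of the linear part of \eqref{eq:taylor} is
\[
(1+o_\P(1))\,2\sqrt{2nJ\log p}=(1+o_\P(1))\,\frac{nJ}{\sqrt{1-\epsilon}} .
\]
Choosing $\eta$ with $1+\eta<(1-\epsilon)^{-1/2}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}
\emph{Part (a).} Let $\underline b_d$ be the first lower bound of Lemma \ref{lem:bhat}. It increases with $d$. We have $e^{-n\underline b_d}\le(ep/d)^{-3d}$ as soon as
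\[
n\ge T'_d:=C\sqrt{(\sigma^2+d)(\sigma^2+k)}\,\log(ep/d).
\]
By \eqref{eq:omega}, $T'_d\le n_1$ for all $d\le k$, provided the constant in $n_1$ is large enough. Lemma \ref{lem:union} then bounds the error probability of maximum likelihood by $e^{-(n-n_1)\underline b_1}$.

\emph{Part (b), sufficiency.} Let $n\ge(1+\epsilon)\nopt$, and let $\tau>0$ be a small constant depending on $\epsilon$. For $d\le\tau\sigma^2$ and large $p$, the second bound of Lemma \ref{lem:bhat} gives
\[
nb_d\ge2(1+\epsilon)(1-C\tau)\,d\log p\ge(2+\epsilon/2)\,d\log(ep/d).
\]
For $d>\tau\sigma^2$, we have $\sigma^2<d/\tau\le k/\tau$. By \eqref{eq:omega} and $k\log(ep/k)\le p$,
\[
T'_d\le C_\tau\,\omega(d/k)\,p,
\]
where $C_\tau$ depends only on $\tau$. Since $n\ge\alpha(\kappa)p$, there is a constant $\delta\in(0,1)$ such that $T'_d\le n$ whenever $\tau\sigma^2<d\le\delta k$. Lemma \ref{lem:union} now shows that w.h.p.
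\begin{equation}\label{eq:local}
L(w)<L(w^\star)\quad\text{for all }w\text{ with }1\le d(w,w^\star)\le\delta k .
\end{equation}

Along a subsequence, $\sigma^2/k$ is either bounded away from zero or tends to zero. In the first case, \eqref{eq:Jorder} gives $n/p\to\infty$. The argument above then covers all levels $d\le k$, so maximum likelihood succeeds w.h.p.

In the second case, let $\tilde w$ solve \eqref{eq:erm}, and maximize $L$ over the ball $\{w:d(w,\tilde w)\le\delta k/2\}$. By Proposition \ref{prop:far}(a), $d(\tilde w,w^\star)\le\delta k/2$ w.h.p. On that event the ball contains $w^\star$, and all its points are within $\delta k$ of $w^\star$. By \eqref{eq:local}, this estimator returns $w^\star$ w.h.p. Hence $\Popt\to0$.

\emph{Part (b), necessity.} Let $n\le(1-\epsilon)\nopt$, and pass to a subsequence along which the same term attains the maximum in $\nopt$. If that term is $\alpha(\kappa)p$, then \eqref{eq:Jorder} gives $\sigma\sqrt k\log p=O(p)$. Thus $\sigma^2=o(k)$, and Proposition \ref{prop:far}(b) applies.

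Otherwise, \eqref{eq:Jorder} gives $\sigma\ge c\sqrt p/\log p$. By monotonicity of $\Popt$, we may take $n=\lfloor8(1-\epsilon)\log p/J\rfloor$. Proposition \ref{prop:swap} shows that maximum likelihood fails w.h.p. Since maximum likelihood attains $\Popt$, we conclude that $\Popt\to1$. \qed

\end{document}
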